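# A Short Proof of the Performance Bound for the Soft Mellowmax Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing the maximum in the Bellman update by a smooth average can stabilize Q-learning, but it moves the iterates away from the optimal value function. For the Soft Mellowmax (SM2) operator, Gan, Zhang, and Tan bounded this loss by maximizing an auxiliary function in two parameter regimes. We give a proof with no differentiation and no optimization, which treats both regimes at once. When the action values are centered at their SM2 value, two exponential sums become equal, and the weighted arithmetic–geometric mean inequality bounds their common value by the number of actions. The full performance bound follows, with a smaller constant. The same centering gives a one-variable proof of the contraction theorem and determines the best possible constant.

## 1 Introduction

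Value-based reinforcement learning (RL) repeatedly backs up the largest estimated action value. With noisy estimates this maximum is biased upward (Thrun and Schwartz 1993), which is one reason to replace it by a smooth operator. Any such replacement raises two questions: whether the iteration converges, and how far from the optimum it ends up.

Several operators have been studied in this way. Asadi and Littman (2017) introduced Mellowmax and showed that it is a non-expansion. Song, Parr, and Carin (2019) gave a performance bound for the Boltzmann softmax. Gan, Zhang, and Tan (2021) combined the two into SM2, which has parameters $\alpha$ and $\omega$. Their main guarantee is a performance bound (their Theorem 3.2), accompanied by a contraction theorem (their Theorem 3.1).

The work in the performance bound lies in estimating the gap between the maximum and SM2 on $n$ actions. Gan, Zhang, and Tan subtract the largest action value, bound a ratio of sums by splitting off $n-1$ fractions, and maximize each fraction by calculus, separately for $\alpha<\omega$ and $\alpha\ge\omega$. Jiralerspong et al. (2025, Table 1 and Appendix C) obtained the better gap bound $\log n/(\alpha+\omega)$ while studying a larger family of operators. They also subtract the largest value, and then change variables and solve an auxiliary maximization problem.

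In this paper we subtract the SM2 value itself. The ratio of sums becomes an equality, and summing one elementary inequality gives the bound $\log n/(\alpha+\omega)$. There is nothing left to maximize.

This device comes from the theory of means. The exponential of SM2 is a Gini mean (Gini 1938). Describing such a mean by an implicit equation, and comparing means by summing a pointwise inequality, go back to Daróczy and Losonczi (1970) and Daróczy (1972); see Páles and Pasteczka (2023) for a recent use on bounded intervals. Implicit equations of the same kind appear in risk-sensitive RL (Shen et al. 2014). Our contribution is the resulting short analysis of SM2, together with the exact constant in its performance bound. The proofs do not rely on any result of these papers.

Section 2 fixes notation, Section 3 states and discusses the results, and Section 4 concludes. The proofs are in the Appendix. The main theorem needs only Section 3.1 and Appendix A.2.

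## 2 Background

Consider a Markov decision process (MDP) $\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ with $n$ actions, rewards $|R|\le R_{max}$, and discount $\gamma\in[0,1)$. A Q-function is a bounded real function on $\mathcal S\times\mathcal A$; boundedness is automatic when $\mathcal S$ is finite. We write $\|\cdot\|$ for the supremum norm.

### 2.1 The Bellman and Soft Mellowmax Operators

The optimal Q-function $Q^*$ is the fixed point of
$$
\mathcal TQ(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q(s',a').
$$
Fix $\omega>0$ and $\alpha\in\mathbb R$, and put $\beta=\alpha+\omega$. The SM2 value of $q\in\mathbb R^n$ is
$$
sm_\omega q=\frac1\omega\log\left[\sum_{i=1}^n\frac{e^{\alpha q_i}}{\sum_{j}e^{\alpha q_j}}\,e^{\omega q_i}\right],\tag{1}
$$
and the associated Bellman operator is
$$
\mathcal T_{sm}Q(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\,sm_\omega Q(s',\cdot).\tag{2}
$$
Mellowmax is the case $\alpha=0$.

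## 3 Soft Mellowmax

We begin with the identity behind all the proofs, and then state its consequences.

### 3.1 The Centering Identity

Given $q\in\mathbb R^n$, let $m=sm_\omega q$, and call $u_i=q_i-m$ the *centered values*. Eq. (1) says that $e^{\omega m}\sum_i e^{\alpha q_i}=\sum_i e^{\beta q_i}$. Multiplying by $e^{-\beta m}$ gives
$$
\sum_{i=1}^n e^{\alpha u_i}=\sum_{i=1}^n e^{\beta u_i}.\tag{3}
$$
Eq. (1) also exhibits $e^{\omega m}$ as a weighted average of the numbers $e^{\omega q_i}$, so
$$
\min_i q_i\le sm_\omega q\le\max_i q_i.\tag{4}
$$

### 3.2 Contraction

Say that $Q$ has *spread at most* $c$ if $|Q(s,a)-Q(s,a')|\le c$ for all $s,a,a'$.

**Theorem 3.1 (Contraction).** *Suppose that $c>0$ and*
$$
-\frac{\omega}{1-e^{-c\omega}}\le\alpha\le\frac{\omega}{e^{c\omega}-1}.\tag{5}
$$
*Then any Q-functions $Q_1,Q_2$ of spread at most $c$ satisfy*
$$
\|\mathcal T_{sm}Q_1-\mathcal T_{sm}Q_2\|\le\gamma\|Q_1-Q_2\|.
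$$

See Appendix A.1 for the proof.

Taking $c=2R_{max}/(1-\gamma)$ gives the theorem of Gan, Zhang, and Tan on the ball $\|Q\|\le R_{max}/(1-\gamma)$. By Eq. (4), $\mathcal T_{sm}$ maps this ball into itself, so it has a unique fixed point there. The restriction on $Q_1,Q_2$ is implicit in their statement and is used in their proof. Some restriction is needed for every $\alpha>0$.

**Example 3.1.** Let $n=2$ and $\alpha>0$. The gap
$$
t-sm_\omega(t,0)=\frac1\omega\log\frac{1+e^{-\alpha t}}{1+e^{-\beta t}}
$$
is positive at $t=1$ and tends to $0$ as $t\to\infty$. Hence $sm_\omega(t,0)-sm_\omega(1,0)>t-1$ for large $t$.

### 3.3 Performance Bound

We now state the main theorem. As in the original, it covers every $\alpha\ge0$ and does not assume Eq. (5).

**Theorem 3.2 (Performance bound).** *Let $\alpha\ge0$, let $Q^0$ be any Q-function, and put $Q^k=\mathcal T_{sm}^kQ^0$. For every $k\ge0$,*
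$$
\|Q^*-Q^k\|\le\gamma^k\|Q^*-Q^0\|+\frac{\gamma\log n}{(1-\gamma)(\alpha+\omega)}.\tag{6}
$$
*In particular, the two bounds of Gan, Zhang, and Tan hold:*

*(I) for $\alpha\ge\omega$,*
$$
\limsup_{k\to\infty}\|Q^*-Q^k\|\le\frac{\gamma}{\omega(1-\gamma)}\log\frac{1+n}{2};
$$

*(II) for $\alpha<\omega$, and in fact for every $\alpha\ge0$,*
$$
\limsup_{k\to\infty}\|Q^*-Q^k\|\le\frac{\gamma}{\omega(1-\gamma)}\log\left(n-\frac{\alpha(n-1)}{\alpha+\omega}\right).
$$

**Corollary 3.1.** *For Mellowmax the iterates converge, and* $\lim_{k\to\infty}\|Q^*-Q^k\|\le\frac{\gamma\log n}{\omega(1-\gamma)}$.

See Appendix A.2 for the proofs.

The two regimes are therefore relaxations of a single estimate, which depends on the parameters only through $\alpha+\omega$. Behind it is the gap bound of Jiralerspong et al. (2025), reproved here as Lemma A.1. That bound holds for every vector of action values. Taking expectations shows that SM2 lowers the overestimation error by at most $\log n/(\alpha+\omega)$, which also recovers the upper bounds in Theorem 3.3 of Gan, Zhang, and Tan.

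### 3.4 The Exact Constant

Eq. (3) also identifies the worst case. This supplement is not needed for the results above.

**Theorem 3.3.** *Let $\alpha>0$ and $n\ge2$, and let $\xi$ be the unique positive solution of*
$$
e^{\beta\xi}-e^{\alpha\xi}=(n-1)\,\frac{\omega}{\beta}\left(\frac{\alpha}{\beta}\right)^{\alpha/\omega}.\tag{7}
$$
*Then $\limsup_{k\to\infty}\|Q^*-Q^k\|\le\gamma\xi/(1-\gamma)$ for every MDP with $n$ actions and every $Q^0$. Equality holds for a suitable one-state MDP and initial function.*

See Appendix A.3 for the proof.

For $\alpha=\omega$, Eq. (7) is a quadratic in $e^{\omega\xi}$ and gives $\xi=\frac1\omega\log\frac{1+\sqrt n}{2}$. In place of $\frac{1+\sqrt n}{2}$, Eq. (6) has $\sqrt n$ and the original bound has $\frac{1+n}{2}$.

## 4 Conclusion and Future Work

Centering the action values at their SM2 value reduces the performance bound to the arithmetic–geometric mean inequality. It also reduces the contraction theorem and the exact constant to properties of the single function $e^{\beta u}-e^{\alpha u}$.

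Outside the range (5), these results control the limiting error but do not decide whether the iterates converge. It would be useful to determine when they do.

## Appendix

### A.1 Contraction of SM2

**Proof of Theorem 3.1.** Let $\varphi(u)=e^{\beta u}-e^{\alpha u}$, so that Eq. (3) reads $\sum_i\varphi(u_i)=0$. We have
$$
\varphi'(u)=e^{\beta u}\left[\omega+\alpha(1-e^{-\omega u})\right].\tag{8}
$$
Eq. (5) says exactly that the bracket is nonnegative at $u=c$ and at $u=-c$. The bracket is either strictly monotone or identically $\omega$, so it is positive in between. Thus $\varphi$ is strictly increasing on $[-c,c]$.

Fix a state $s'$, and let $q=Q_1(s',\cdot)$ and $q'=Q_2(s',\cdot)$. Their centered values $u_i$ and $u_i'$ lie in $[-c,c]$ by Eq. (4). If $sm_\omega q-sm_\omega q'>\|q-q'\|$, then $u_i<u_i'$ for all $i$, which gives the contradiction
$$
0=\sum_i\varphi(u_i)<\sum_i\varphi(u_i')=0.
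$$
By symmetry, $|sm_\omega q-sm_\omega q'|\le\|q-q'\|\le\|Q_1-Q_2\|$. Averaging over $s'$ in Eq. (2) finishes the proof. ∎

### A.2 Performance Bound

The only tool is the weighted arithmetic–geometric mean inequality for the two numbers $x$ and $1$:
$$
x^\theta\le\theta x+1-\theta\qquad(x>0,\ 0\le\theta\le1).\tag{9}
$$

**Lemma A.1.** *For $\alpha\ge0$ and $q\in\mathbb R^n$,*
$$
0\le\max_i q_i-sm_\omega q\le\frac{\log n}{\beta}.
$$

**Proof.** The lower bound is in Eq. (4). Let $Z$ be the common value of the two sums in Eq. (3). Apply Eq. (9) with $x=e^{\beta u_i}$ and $\theta=\alpha/\beta<1$, and sum over $i$:
$$
Z\le\theta Z+(1-\theta)n.
$$
Hence $Z\le n$. In particular $e^{\beta u_i}\le n$ for each $i$, which is the upper bound. ∎

**Proof of Theorem 3.2.** We use the usual recursion of approximate value iteration (Bertsekas and Tsitsiklis 1996). Put $\delta=(\log n)/\beta$ and $d_k=\|Q^*-Q^k\|$. At any state $s'$, the maxima of $Q^*(s',\cdot)$ and $Q^k(s',\cdot)$ differ by at most $d_k$, so Lemma A.1 gives
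$$
\left|\max_{a'}Q^*(s',a')-sm_\omega Q^k(s',\cdot)\right|\le d_k+\delta.
$$
Since $Q^*=\mathcal TQ^*$ and $Q^{k+1}=\mathcal T_{sm}Q^k$, averaging over $s'$ yields $d_{k+1}\le\gamma(d_k+\delta)$. Therefore $d_k\le\gamma^kd_0+\gamma\delta/(1-\gamma)$, which is Eq. (6).

Finally, Eq. (9) with $x=n$ and $\theta=\omega/\beta$ gives
$$
e^{\omega\delta}=n^{\omega/\beta}\le\frac{\omega n+\alpha}{\beta}=n-\frac{\alpha(n-1)}{\alpha+\omega}.
$$
Letting $k\to\infty$ in Eq. (6) proves (II). For $\alpha\ge\omega$ the right side is at most $(1+n)/2$, which proves (I). ∎

**Proof of Corollary 3.1.** For $\alpha=0$, Eq. (5) holds for every $c>0$. So $\mathcal T_{sm}$ is a contraction on the space of all Q-functions, and the iterates converge. Now take the limit in Eq. (6). ∎

### A.3 The Exact Constant

**Proof of Theorem 3.3.** By Eq. (8), $\varphi$ decreases up to the point $v=\frac1\omega\log\frac\alpha\beta<0$ and then increases strictly to infinity. Its minimum is
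$$
\varphi(v)=-\frac\omega\beta\left(\frac\alpha\beta\right)^{\alpha/\omega}.
$$
So Eq. (7) reads $\varphi(\xi)=-(n-1)\varphi(v)$, which has a unique positive solution because $\varphi(0)=0$.

Let $q\in\mathbb R^n$, and let $u_j\ge0$ be its largest centered value. By Eq. (3),
$$
\varphi(u_j)=-\sum_{i\ne j}\varphi(u_i)\le-(n-1)\varphi(v)=\varphi(\xi).
$$
Hence $0\le\max_iq_i-sm_\omega q\le\xi$. The recursion in Appendix A.2, with $\xi$ in place of $\delta$, gives the upper bound.

For equality, take one state and the reward vector $r=(\xi,v,\dots,v)$. Since $\sum_i\varphi(r_i)=0$, Eq. (1) gives $sm_\omega r=0$. Starting from $Q^0=r$, we therefore have $Q^k=r$ for all $k$. On the other hand $\max_i r_i=\xi$, so the Bellman equation is solved by $Q^*(s,a_i)=r_i+\gamma\xi/(1-\gamma)$. Thus $\|Q^*-Q^k\|=\gamma\xi/(1-\gamma)$ for all $k$. ∎
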